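\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\hp}{h^{\mathbb P}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\ps}{\pi_{\mathrm s}}
\newcommand{\pq}{\pi_{\mathrm q}}
\newcommand{\pp}{\pi_{\mathrm p}}
\newcommand{\bz}{\mathbf z}
\DeclareMathOperator{\Var}{Var}

\title{The value of a defaultable bond to an alpha-robust\\ mean-variance insurer: a threshold and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what access to a defaultable bond is worth to a time-consistent insurer under the $\alpha$-maxmin mean-variance criterion. We use the model of Zhang and He, with deterministic strategies and distortions, risk aversion $\gamma$ and default risk premium $k>1$. If the default intensity $\hp$ is known, the bond raises the equilibrium value at every horizon if and only if $k\le2$. We then make the intensity ambiguous, with an entropy penalty of level $\beta$. Every equilibrium, pure or randomized, earns a spread income of $\sqrt{2\hp T/(\beta\gamma)}+O(1)$ when the bond survives to the horizon $T$. The leading term does not depend on the credit spread, the loss rate or $\alpha$. For $\alpha=1$, and for all $\alpha\in[\frac12,1]$ when $\beta$ is small, the equilibrium bond strategy exists and is unique at every horizon. In these cases the initial holding, compounded to the horizon, decays like $T^{-1/2}$, with a coefficient inversely proportional to the spread. The value of the bond tends to $-(k-1)^2/(2\alpha\gamma)$. Thus arbitrarily small ambiguity makes the bond harmful at long horizons, for every $k>1$.
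\end{abstract}

\section{Introduction}

Insurers hold a large part of their surplus in corporate bonds. The credit spread usually exceeds the expected default loss, so a defaultable bond looks like a useful addition to a portfolio of stocks and insurance risks. For an investor who can commit to a plan, an additional asset can never do harm. A mean-variance insurer without commitment is in a different position, because it must accept the trades that its future selves will make.

Many papers treat this conflict as a game between successive selves, following Strotz (1955), Basak and Chabakauri (2010) and Bj\"ork et al.\ (2017). Zhao et al.\ (2016) found the equilibrium strategy of a mean-variance insurer who trades the defaultable bond of Bielecki and Jang (2006). Liang et al.\ (2023) characterized equilibria in Brownian markets through the derivative of the criterion with respect to the law of wealth. Bensoussan et al.\ (2019) showed, in a stock market, that a constrained equilibrium can outperform the unconstrained one.

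Other papers add model uncertainty. Building on Ghirardato et al.\ (2004), Li et al.\ (2016) introduced the $\alpha$-maxmin mean-variance criterion, which mixes the worst and the best prior. Zhang and He (2021) added a defaultable bond with known intensity and derived a pre-default and a post-default value function. Robust credit investment was studied by Bo and Capponi (2017) and Wang et al.\ (2019) under utility criteria, and by Zhao et al.\ (2019) under the mean-variance criterion. Au (2026) solved a precommitted entropy-robust mean-variance problem in a Brownian market. His optimal payoff grows like the square root of the logarithm of the pricing density.

However, Zhang and He (2021) do not compare their two value functions, and we know of no result on how the sign of the difference depends on the horizon. When the intensity is ambiguous there is a further difficulty. The usual method selects the prior pointwise inside an extended Hamilton--Jacobi--Bellman equation; see Pun (2018). Variance is not linear in the prior, so this choice need not attain the infimum that defines the criterion.

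In this paper we ask whether the insurer is better off for having access to the bond. We keep the exact infimum and supremum over priors, and we work with deterministic strategies and distortions. Let $G$ be the pre-default value minus the post-default value, and let $k>1$ be the ratio of the credit spread $\delta$ to the expected loss rate. We obtain three results.
\begin{enumerate}
\item If the intensity is known, then $G>0$ at all horizons exactly when $k\le2$ (Theorem~\ref{t:known}).
\item If the intensity is ambiguous, every equilibrium obeys a square-root law. The spread income on survival is $\sqrt{2\hp T/(\beta\gamma)}$ up to a bounded error, for all $\alpha\in[\frac12,1]$ and $\beta>0$ (Theorem~\ref{t:sqrt}). With known intensity this income grows linearly.
\item If $\alpha=1$ or $\beta$ is small, there is exactly one equilibrium bond strategy at every horizon (Theorem~\ref{t:exist}). For fixed $\beta>0$ and $T\to\infty$, its holding $\pp$ and its value satisfy
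\[
e^{rT}\pp(0)\sim\frac1\delta\sqrt{\frac{\hp}{2\beta\gamma T}},\qquad G(0)\to-\frac{(k-1)^2}{2\alpha\gamma}.
\]
Theorem~\ref{t:limit} proves these limits on an explicit parameter range, for any equilibrium defined at all horizons.
\end{enumerate}
We make no existence claim outside the cases of Theorem~\ref{t:exist}. The cause of the last result is that the worst prior assigns a probability of order $T^{-1/2}$ to a very long survival of the bond. This outcome is favourable and exponentially unlikely, and it inflates the variance.

Section 2 describes the model. Section 3 formulates the problem and reduces it to a flow of probability measures. Section 4 derives the results. Section 5 gives numerical values and comparative statics, and Section 6 concludes.

\section{The model}

Under the reference measure $\mathbb P$, let $B_1,B_2$ be Brownian motions and let $\mathcal N$ be a Poisson random measure on $(0,\infty)$ whose L\'evy measure $\Lambda$ has finite first and second moments. The default time $\tau$ is exponential with rate $\hp>0$. These four objects are independent. Put $H(t)=\mathbf 1_{\{\tau\le t\}}$, and write $\dirac_y$ for the unit mass at $y$.

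\subsection{Surplus process}
With retention $\pq(t)\ge0$ and safety loadings $\eta>\theta>0$, the surplus is
\[
dU(t)=[\theta-\eta+\eta\pq(t)]\int_0^\infty z\,\Lambda(dz)\,dt+\sigma_1dB_1(t)-\pq(t)\int_0^\infty z\,\widetilde{\mathcal N}(dt,dz),
\]
where $\widetilde{\mathcal N}$ is the compensated measure.

\subsection{Financial market}
The interest rate is $r$. The stock has excess return $dZ=\vartheta\,dt+\sigma_2(\rho_0\,dB_1+\sqrt{1-\rho_0^2}\,dB_2)$. Money in the defaultable bond earns the spread $\delta$ until $\tau$ and loses the fraction $\zeta\in(0,1]$ at $\tau$. The bond is not traded afterwards. We assume
\[
k:=\frac{\delta}{\zeta\hp}>1,\qquad\text{and put }\kappa:=k-1 .
\]
The number $k$ is the default risk premium, written $1/\Delta$ by Zhang and He (2021).

\subsection{Wealth process}
Let $\ps(t)$ and $\pp(t)$ be the amounts in the stock and the bond, and let $\Pi$ be the amount exposed at default. Wealth satisfies
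\begin{equation}\label{e:X}
dX=rX\,dt+dU+\ps\,dZ+\delta\pp\mathbf 1_{\{t\le\tau\}}\,dt-\zeta\Pi\,dH .
\end{equation}

\begin{defn}
An admissible strategy consists of bounded measurable functions $\ps,\pq$ of time alone, together with a \emph{bond strategy}. A bond strategy is a measurable family $(\lambda_t)_{t\le T}$ of probability measures on a bounded interval. We set $\pp(t)=\int\pi\,\lambda_t(d\pi)$ and draw $\Pi$ from $\lambda_\tau$, independently of $B_1,B_2,\mathcal N$. The strategy is \emph{pure} if each $\lambda_t$ is a unit mass, so that $\Pi=\pp(\tau)$.
\end{defn}

The solution of Zhang and He (2021) is a pure strategy of this form. We allow randomization because the local optimization problem below need not be convex when $\alpha<1$.

A prior is given by deterministic functions $\phi=(\phi_1,\phi_2,\phi_3,\phi_4)$ with finite penalty \eqref{e:pen}. As in Zhang and He (2021), $B_i$ acquires the drift $-\phi_i(t)$ and $\Lambda(dz)$ becomes $(1-\phi_3(t,z))\Lambda(dz)$. In addition, $(\tau,\Pi)$ has intensity $(1-\phi_4(t,\pi))\hp\lambda_t(d\pi)$, where $1-\phi_4$ is positive, bounded and bounded away from zero. For a pure strategy this is simply a time-dependent default intensity.

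\section{Problem formulation}

Let $\mathcal K$ be the relative entropy, with respect to $\mathbb P$, of the default outcome on $(t,T]$ given $\tau>t$. This outcome is either survival or the pair $(\tau,\Pi)$. After default we set $\mathcal K=0$. The penalty is
\begin{equation}\label{e:pen}
\mathcal P(\phi)=\int_t^T\Big[\frac{\phi_1^2}{2\beta_1}+\frac{\phi_2^2}{2\beta_2}+\frac1{\beta_3}\int_0^\infty\big((1-\phi_3)\ln(1-\phi_3)+\phi_3\big)d\Lambda\Big]dt'+\frac{\mathcal K}{\beta}.
\end{equation}
By $\beta=0$ we mean that $\phi_4=0$ and the last term is absent. This is the model of Zhang and He (2021). For $\alpha\in[\frac12,1]$, $\ha=1-\alpha$ and $\gamma>0$, the criterion at $X(t)=x$, $H(t)=h$ is
\begin{align*}
J(t,x,h)={}&\alpha\inf_\phi\Big\{\mathbb E^\phi X(T)-\frac\gamma2\Var^\phi X(T)+\mathcal P(\phi)\Big\}\\
&+\ha\sup_\phi\Big\{\mathbb E^\phi X(T)-\frac\gamma2\Var^\phi X(T)-\mathcal P(\phi)\Big\}.
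\end{align*}
We consider only $\ps,\pq$ for which $J(t,x,1)$ is finite.

Under every prior the gain from the bond is independent of the rest of $X(T)$. Means, variances and penalties therefore add, and the optimizations over $(\phi_1,\phi_2,\phi_3)$ and over $\phi_4$ separate. Hence
\begin{equation}\label{e:split}
J(t,x,0)=J(t,x,1)+G(t),
\end{equation}
where $J(t,x,1)$ depends only on $(\ps,\pq)$ and $G$ depends only on the bond strategy. We call $G$ the \emph{value of the bond}. An insurer who never trades the bond has $G=0$.

By \eqref{e:split} the game between the selves splits in two. The first part is the problem of Li et al.\ (2016), and we study the second.

\begin{defn}\label{d:eq}
Given a bond strategy and $\tilde\pi\in\mathbb R$, let $G^\epsilon(t)$ be the value obtained by holding $\tilde\pi$ on $[t,t+\epsilon)$ and following the strategy afterwards. The strategy is an \emph{equilibrium} if, for almost every $t$ and all $\tilde\pi$,
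\[
\liminf_{\epsilon\downarrow0}\frac{G(t)-G^\epsilon(t)}{\epsilon}\ge0 .
\]
\end{defn}

The equilibria that we construct satisfy this inequality at every $t<T$.

We now reverse time and rescale. Put
\[
s=\hp(T-t),\qquad b=\beta/\gamma,\qquad u(s)=\gamma\zeta e^{r(T-t)}\pp(t),\qquad w(s)=k\int_0^su(\sigma)\,d\sigma .
\]
The spread income on survival, compounded to $T$, is
\begin{equation}\label{e:I}
I(t):=\int_t^T\delta e^{r(T-t')}\pp(t')\,dt'=w(s)/\gamma .
\end{equation}
Let $\nu_s$ be the law of $w(s)+\gamma\zeta e^{r(T-t)}\pi$ under $\lambda_t(d\pi)$, and let $y=w+u$ be its mean. With a dot for $d/ds$,
\begin{equation}\label{e:w}
\dot w=k(y-w),\qquad w(0)=0 .
\end{equation}
Thus the family $(\nu_s)$ in turn determines the bond strategy.

Given $\tau>t$, the terminal gain from the bond is $(w(s)-\xi)/\gamma$. Here $\xi=0$ on survival, and $\xi$ has law $\nu_\sigma$ if default occurs at reversed time $\sigma$. The law of the loss $\xi$ under $\mathbb P$ is therefore
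\begin{equation}\label{e:mu}
\mu_s=e^{-s}\dirac_0+\int_0^se^{\sigma-s}\nu_\sigma\,d\sigma,\qquad\text{so that}\qquad\dot\mu_s=\nu_s-\mu_s .
\end{equation}

For a compactly supported probability measure $\mu$ and $b>0$, define $a=\int\xi\,d\mu$, $\ell_m(\xi)=\xi+\frac12(\xi-m)^2$, and
\[
R_+=\min_m\frac1b\ln\int e^{b\ell_m}d\mu,\qquad R_-=\min_n\Big\{-\frac1b\ln\int e^{-b\ell_n}d\mu\Big\},\qquad R=\alpha R_++\ha R_- .
\]
From now on $m$ and $n$ denote minimizers. The first is unique by strict convexity, while the second need not be. Set
\[
p=e^{b(\ell_m-R_+)},\qquad q=e^{-b(\ell_n-R_-)} .
\]
By the first-order conditions, $p\mu$ and $q\mu$ are probability measures with means $m$ and $n$. We write $V$ and $W$ for their variances. Finally, let
\begin{equation}\label{e:Phi}
\Phi(\xi)=\frac{\alpha(p(\xi)-1)+\ha(1-q(\xi))}{b}-k(\xi-a).
\end{equation}
This function tends to $+\infty$ as $|\xi|\to\infty$, and
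\begin{gather}
\Phi'=\alpha p\,(1+\xi-m)+\ha q\,(1+\xi-n)-k,\label{e:Phi1}\\
\Phi''=\alpha p\,[1+b(1+\xi-m)^2]+\ha q\,[1-b(1+\xi-n)^2],\label{e:Phi2}\\
\int\Phi\,d\mu=0,\qquad\int\Phi'\,d\mu=-\kappa.\label{e:Phi3}
\end{gather}
For $b=0$ we put instead $R=\min_m\int\ell_m\,d\mu=a+\frac12\Var_\mu\xi$ and $\Phi=\ell_a-R-k(\xi-a)$.

\begin{thm}[Verification theorem]\label{t:ver}
For every bond strategy, $\gamma G(t)=w(s)-R(\mu_s)$. For $b>0$, the densities $p(\xi)$ and $q(\xi)$ give a worst and a best prior. The strategy is an equilibrium if and only if, for almost every $s$ and every minimizer $n$, the measure $\nu_s$ is carried by the global minimizers of the function $\Phi$ associated with $\mu_s$.
\end{thm}

\begin{proof}
Let $b>0$. Consider any law $Q$ of the default outcome whose density $f$ is bounded and bounded away from zero. It comes from a prior: take $1-\phi_4(t',\pi)=f(t',\pi)\,\mathbb P(\tau\ge t')/Q(\tau\ge t')$, with all probabilities conditional on $\tau>t$.

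For bounded $F$, the Gibbs formula states that $\sup_Q\{\mathbb E^QF-\mathcal K/b\}=b^{-1}\ln\mathbb Ee^{bF}$, and the supremum is attained at the density proportional to $e^{bF}$ (Dupuis and Ellis, 1997). As in Au (2026), we combine it with
\[
\mathbb E^Q\xi+\tfrac12\Var^Q\xi=\min_{m'}\mathbb E^Q\ell_{m'}(\xi).
\]
This gives $\mathbb E^Q\xi+\frac12\Var^Q\xi-\mathcal K/b\le R_+$. Equality holds at the density $p$, because $p\mu$ has mean $m$. Exchanging two infima gives $\inf_Q\{\mathbb E^Q\xi+\frac12\Var^Q\xi+\mathcal K/b\}=R_-$, attained at $q$. This proves the first two assertions.

For almost every $s$, the left and right averages of $\nu_\sigma$ near $s$ converge weakly to $\nu_s$. Fix such an $s$ and put $\tilde y=w(s)+\gamma\zeta e^{r(T-t)}\tilde\pi$. The perturbation changes $w(s)$ by $k\epsilon(\tilde y-y(s))+o(\epsilon)$. It changes $\int f\,d\mu_s$ by $\epsilon(f(\tilde y)-\int f\,d\nu_s)+o(\epsilon)$, uniformly for $f=e^{\pm b\ell_{m'}}$ with $m'$ in a compact interval. All minimizers lie in such an interval, since they are means.

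We use the following rule of Danskin (1967). If $f_0,f_1$ are continuous on a compact set and $f_\epsilon=f_0+\epsilon f_1+o(\epsilon)$ uniformly, then $\min f_\epsilon=\min f_0+\epsilon\min_{\operatorname{argmin}f_0}f_1+o(\epsilon)$. Applied to $R_\pm$, it yields
\[
\lim_{\epsilon\downarrow0}\frac{\gamma(G(t)-G^\epsilon(t))}{\epsilon}=\min_n\Big\{\Phi(\tilde y)-\int\Phi\,d\nu_s\Big\},
\]
where $n$ ranges over the minimizers. Since $\tilde y$ is arbitrary, the characterization follows. For $b=0$, apply the same argument to $\min_m\int\ell_m\,d\mu$.
\end{proof}

For a continuous pure strategy, the last display holds at every $s>0$. An equilibrium is thus a continuous-time version of the method of Frank and Wolfe (1956) for the functional $R-ka$. The condition in Theorem~\ref{t:ver} does not involve $T$. We call a family $(\nu_s)_{s\ge0}$ that satisfies it, with locally bounded supports, an \emph{equilibrium for all horizons}.

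\section{Solution to the optimization problem}

We treat first the known intensity and then the ambiguous one. In the ambiguous case we derive bounds for all equilibria, then existence and uniqueness, and then the exact limits.

\subsection{Known intensity: $\beta=0$}

Here $\Phi$ is a convex quadratic with minimizer $a+\kappa$. The equilibrium is therefore pure, with $y=a+\kappa$. By \eqref{e:mu}, $\dot a=\kappa$ and $\frac d{ds}\Var_{\mu_s}\xi=\kappa^2-\Var_{\mu_s}\xi$. By \eqref{e:w}, $\dot u=\kappa-ku$ with $u(0)=\kappa$. Hence
\[
u=\frac\kappa k(1+\kappa e^{-ks}),\qquad\Var_{\mu_s}\xi=\kappa^2(1-e^{-s}),\qquad\gamma G=\kappa-u-\tfrac12\Var_{\mu_s}\xi .
\]
The derivative of $\gamma G$ in $s$ is $\kappa^2(e^{-ks}-\frac12e^{-s})$. It changes sign once, from positive to negative. Also, $\gamma G$ starts at $0$ and tends to $\kappa^2(\frac1k-\frac12)$. We have proved the following theorem.

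\begin{thm}\label{t:known}
Let $\beta=0$ and $s=\hp(T-t)$. The equilibrium bond strategy is unique up to null sets. It is pure, and
\begin{equation}\label{e:known}
e^{r(T-t)}\pp(t)=\frac{\kappa(1+\kappa e^{-ks})}{k\gamma\zeta},\qquad G(t)=\frac{\kappa^2}{\gamma}\Big(\frac{1-e^{-ks}}k-\frac{1-e^{-s}}2\Big).
\end{equation}
If $k\le2$, then $G>0$ for all $s>0$. If $k>2$, there is $s^*>0$ such that $G>0$ for $0<s<s^*$ and $G<0$ for $s>s^*$.
\end{thm}

The closed-form holding goes back to Zhao et al.\ (2016); our concern is the sign of $G$. The holding also solves equation (4.37) of Zhang and He (2021). It does not depend on $\alpha$, although their numerical section reports such a dependence.

\subsection{Ambiguous intensity: the square-root law}

Let $b>0$ and put $\rho=R_+-a$. Jensen's inequality gives
\begin{equation}\label{e:J1}
R_-\le\int\ell_m\,d\mu\le R_+,\qquad\text{so that}\qquad(m-a)^2\le\int(\xi-m)^2d\mu\le2\rho .
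\end{equation}
It also gives $\int q\ln q\,d\mu\ge0$ and $\int q\ln(p/q)\,d\mu\le0$. These two inequalities read
\begin{equation}\label{e:J2}
n+\tfrac12W\le R_-,\qquad 2n+\tfrac12(n-m)^2+W\le R_++R_- .
\end{equation}
The second one implies $p(n)\le q(n)$. With \eqref{e:J1} it also implies $\frac12(n-m+2)^2\le2\rho+2\sqrt{2\rho}+2$. Hence there is an absolute constant $C_0$ such that
\begin{equation}\label{e:J3}
|m-a|+|n-a|\le C_0(1+\sqrt\rho),\qquad-C_0(1+\sqrt\rho)\le R_--a\le\rho .
\end{equation}

Now fix an equilibrium. The functions $R_\pm(\mu_s)$ are locally Lipschitz in $s$. Where a minimum and one of its active branches are both differentiable, their derivatives agree. So, for almost every $s$ and every minimizer $n$,
\begin{equation}\label{e:dyn}
\dot a=\int(\xi-a)\,d\nu_s,\qquad\dot R_+=\frac1b\int(p-1)\,d\nu_s,\qquad\dot R_-=\frac1b\int(1-q)\,d\nu_s .
\end{equation}
In this subsection and in Section~\ref{s:limit}, constants depend only on $\alpha,b,k$ unless stated otherwise. They do not depend on the horizon or on the equilibrium.

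\begin{lem}\label{l:rho}
Along every equilibrium, $\rho\le C$.
\end{lem}

\begin{proof}
We first show that there is $\bar\rho>0$ with the following property. If $\rho(\mu)\ge\bar\rho$, then every critical point $\xi$ of $\Phi$ satisfies
\begin{equation}\label{e:claim}
(k+1)p(\xi)\le1+\ha q(\xi).
\end{equation}
Suppose that \eqref{e:claim} fails along a sequence with $\rho\to\infty$. Write $d=\xi-m$ and $c=\xi-n$, and evaluate $p,q$ at $\xi$. We have $p>1/(k+1)$ and $\ln p=b[d+\frac12d^2-(R_+-m)]$. Since $R_+-m\ge\rho-\sqrt{2\rho}\to\infty$, it follows that $|d|\to\infty$. Dividing $\Phi'(\xi)=0$ by $p(1+d)$ gives
\[
\frac{\ha q}{p}\cdot\frac{1+c}{1+d}=\frac{k}{p(1+d)}-\alpha\longrightarrow-\alpha .
\]
This is impossible if $\alpha=1$. If $\alpha<1$, then $0<\ha q/p<k+1$, so $\limsup\frac{1+c}{1+d}\le-\frac\alpha{k+1}$. Consequently $c(d+2)\to-\infty$. Expanding the squares shows that
\[
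\frac{p(\xi)}{q(\xi)}=\frac{p(n)}{q(n)}\,e^{bc(d+2)}\le e^{bc(d+2)}\longrightarrow0 .
\]
This contradicts $p/q>\ha/(k+1)$, and \eqref{e:claim} follows.

Let $L=R-a+\frac\kappa2\rho$ and $\Psi=b^{-1}[\alpha(p-1)+\ha(1-q)]$. By \eqref{e:Phi3}, $\min\Phi\le0$. Thus $\xi-a\ge\Psi(\xi)/k$ on the support of $\nu_s$. For almost every $s$ with $\rho\ge\bar\rho$, we get from \eqref{e:dyn}, $\ha\le\alpha$ and \eqref{e:claim} that
\begin{align*}
\dot L&=\int\Big[\Psi+\frac{\kappa}{2b}(p-1)-\Big(1+\frac\kappa2\Big)(\xi-a)\Big]d\nu_s\le\frac{\kappa}{2kb}\int[b\Psi+k(p-1)]\,d\nu_s\\
&\le\frac{\kappa}{2kb}\int[(k+1)p-\ha q-k]\,d\nu_s\le-\frac{\kappa^2}{2kb}.
\end{align*}
By \eqref{e:J3}, $\alpha\rho-C_0(1+\sqrt\rho)\le L\le(1+\frac\kappa2)\rho$. Since $L(0)=0$, the function $L$ never exceeds $(1+\frac\kappa2)\bar\rho$. Hence $\rho$ is bounded.
\end{proof}

By Lemma~\ref{l:rho} and \eqref{e:J3}, the numbers $m,n,R_+,R_-$ stay within a bounded distance of $a$. The functions $\Phi(a+\cdot)$ therefore belong to a family with four bounded parameters. In particular, the minimizers of $\Phi$ stay within a bounded distance of $a$, and the \emph{gap} $g=-\min\Phi\ge0$ is bounded.

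Put $M=(ka-R)/\kappa$. Then $M(0)=0$, and \eqref{e:dyn} gives
\begin{equation}\label{e:M}
\dot M=-\frac1\kappa\int\Phi\,d\nu_s=\frac g\kappa\ge0 .
\end{equation}
The difference $M-a=(a-R)/\kappa$ is bounded. By \eqref{e:w}, $\frac d{ds}(w-M)=-k(w-M)+O(1)$. We conclude that
\begin{equation}\label{e:close}
|m-M|+|R_\pm-M|+|w-M|\le C,\qquad\operatorname{supp}\nu_s\subset[M-C,M+C]\ \text{ for a.e. }s.
\end{equation}
It remains to find the growth of $M$. The next lemma shows that $M$ can slow down only if the worst-case variance is large.

\begin{lem}\label{l:gap}
For each $V_0$ there is $g_0>0$, depending only on $V_0,\alpha,b,k$, such that $V\le V_0$ implies $g\ge g_0$ along every equilibrium.
\end{lem}

\begin{proof}
The function $\Phi+g$ is nonnegative and has $\mu$-integral $g$. Let $K\ge1$ and $0<\epsilon\le1$. Taylor's formula at $\xi\pm\epsilon$ gives
\[
|\Phi'(\xi)|\le\frac{\Phi(\xi)+g}{\epsilon}+C_K\epsilon\qquad\text{for }|\xi-m|\le K .
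\]
The function $p$ is bounded below by a positive constant, and $q\,|1+\xi-n|$ is bounded above. So \eqref{e:Phi1} gives $|\Phi'|\le Cp\,|\xi-m|$ for $|\xi-m|>K$. By \eqref{e:Phi3},
\[
\kappa\le\int|\Phi'|\,d\mu\le\frac g\epsilon+C_K\epsilon+\frac{CV_0}{K}.
\]
Choose $K$ and then $\epsilon$ so that the last two terms add up to at most $\kappa/2$.
\end{proof}

Let $S(s)=\sqrt{2s/b}$.

\begin{lem}\label{l:M}
Along every equilibrium, $|M-S|\le C$.
\end{lem}

\begin{proof}
The atom in \eqref{e:mu} gives $e^{-s}p(0)\le1$, that is, $\frac12m^2-R_+\le s/b$. With \eqref{e:close} this gives $M\le S+C$.

For the lower bound we need two estimates. First, let $\xi\in\operatorname{supp}\nu_\sigma$ for $\sigma\le s$ outside a null set, or let $\xi=\sigma=0$. Then $|\xi-m(s)|\le M(s)-M(\sigma)+C$. So there is $C_1>0$ such that, with $m$ and $p$ taken at time $s$,
\begin{equation}\label{e:weight}
\big(1+(\xi-m)^2\big)p(\xi)\le\exp\Big\{\frac b2\big(M(s)-M(\sigma)+C_1\big)^2\Big\}.
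\end{equation}
Second, let $C'>0$ and define $s'$ by $S(s')=2C'$. For $s'\le\sigma\le s$,
\begin{equation}\label{e:kernel}
\begin{aligned}
\sigma-s+\frac b2\big(S(s)-S(\sigma)+C'\big)^2&=\frac b2C'^2-b\big(S(s)-S(\sigma)\big)\big(S(\sigma)-C'\big)\\
&\le\frac b2C'^2-\sqrt\sigma(\sqrt s-\sqrt\sigma).
\end{aligned}
\end{equation}
The quantity $\sqrt\sigma(\sqrt s-\sqrt\sigma)$ is at least $(s-\sigma)/3$ for $\sigma\ge s/4$. It is at least $\frac12\sqrt{s's}$ for $s'\le\sigma\le s/4$. Therefore
\begin{equation}\label{e:int}
\sup_{s\ge s'}\int_{s'}^se^{-\sqrt\sigma(\sqrt s-\sqrt\sigma)}d\sigma<\infty .
\end{equation}

Let $D=S-M$ and $D^*(s)=\max_{\sigma\le s}D(\sigma)$. Take $C'=C_1$, and consider a time $s$ with $D(s)=D^*(s)\ge2C_1$. Since $M\ge0$, we have $s\ge s'$ and
\[
0\le M(s)-M(\sigma)\le S(s)-S(\max\{\sigma,s'\})\qquad\text{for }\sigma\le s .
\]
Insert this in \eqref{e:weight} and integrate against \eqref{e:mu}. By \eqref{e:kernel}, the atom and the times $\sigma\le s'$ contribute at most $(1+s')e^{bC_1^2/2}$ to $V$. By \eqref{e:kernel} and \eqref{e:int}, the remaining times contribute a bounded amount. Hence $V(s)\le V_0$ for a constant $V_0$.

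Lemma~\ref{l:gap} and \eqref{e:M} now give $\dot D\le(2bs)^{-1/2}-g_0/\kappa$ at almost every such time. The right side is negative for $s$ larger than a constant $s_0$. The function $D^*$ is absolutely continuous and nondecreasing, and $\dot D^*=\dot D\,\mathbf 1_{\{D=D^*\}}$ almost everywhere. Also $D^*\le S$. So $\dot D^*=0$ almost everywhere on the set where $D^*>\max\{2C_1,S(s_0)\}$. Since $D^*(0)=0$, this set is empty.
\end{proof}

Combining Lemma~\ref{l:M} with \eqref{e:I}, \eqref{e:close} and Theorem~\ref{t:ver}, we obtain the square-root law.

\begin{thm}\label{t:sqrt}
Let $\alpha\in[\frac12,1]$, $\beta>0$ and $k>1$. There is $C=C(\alpha,\beta/\gamma,k)$ such that, for every horizon $T$, every pure or randomized equilibrium and every $t\le T$,
\[
\bigg|I(t)-\sqrt{\frac{2\hp(T-t)}{\beta\gamma}}\bigg|\le\frac C\gamma,\qquad|G(t)|\le\frac C\gamma .
\]
\end{thm}

\subsection{Ambiguous intensity: existence and uniqueness}

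If $\alpha=1$, then $\Phi$ does not involve $n$, and $\Phi''>0$ by \eqref{e:Phi2}. So $\Phi$ has a unique, nondegenerate minimizer $\mathcal Y(\mu)$.

For general $\alpha$ we prove the same fact, for small $b$, on the set $\{\rho\le2\kappa^2+2\}$. We then show that no equilibrium leaves this set. Translate so that $a=0$. In the next three paragraphs, all bounds and limits as $b\to0$ are uniform over this set and over $\alpha\in[\frac12,1]$.

By \eqref{e:J1} and \eqref{e:J3}, the quantities $|m|$, $|n|$, $|R_\pm|$ and $\int\xi^2d\mu$ are bounded by a constant $C_k$ that depends only on $k$. For $|n'|\le C_k$,
\begin{equation}\label{e:nn}
\frac{\partial^2}{\partial n'^2}\int e^{-b\ell_{n'}}d\mu=b\int\big[b(\xi-n')^2-1\big]e^{-b\ell_{n'}}d\mu .
\end{equation}
By $\ell_{n'}\ge n'-\frac12$ and Jensen's inequality, the last integral is at most $-1+O(b)$. So $n$ is unique and nondegenerate for small $b$.

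Next, $\inf p=e^{b(m-1/2-R_+)}\to1$ and $\sup q=e^{b(R_--n+1/2)}\to1$. Since $(1-v)e^{-v/2}\ge-2e^{-3/2}$ for $v\ge0$, formula \eqref{e:Phi2} gives
\[
\Phi''\ge\alpha\inf p-2e^{-3/2}\ha\sup q\ge\tfrac14
\]
for small $b$. Thus $\Phi$ has a unique, nondegenerate minimizer $y=\mathcal Y(\mu)$. It is bounded because $\Phi'(0)$ is.

We have $n=\int\xi(q-1)\,d\mu$ and $\int(q-1)^2d\mu\le\sup q-1\to0$. Hence $n\to0$ by the Cauchy--Schwarz inequality. The equation $\Phi'(y)=0$ then gives $y-m=\kappa-\ha m+o(1)$. Using \eqref{e:dyn}, $\ha\le\frac12$ and $m^2\le2\rho$, we find
\[
\dot\rho=\frac{p(y)-1}{b}-y=\tfrac12(\kappa-\ha m)^2-\rho+o(1)\le\kappa^2-\tfrac12\rho+o(1).
\]
For $b$ below some $b_0(k)$, this is negative when $2\kappa^2+1\le\rho\le2\kappa^2+2$. Since $\rho(0)=0$, every equilibrium satisfies $\rho\le2\kappa^2+1$.

In both cases, Theorem~\ref{t:ver} now says that the equilibria are exactly the pure strategies with
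\begin{equation}\label{e:fix}
y(s)=\mathcal Y\Big(e^{-s}\dirac_0+\int_0^se^{\sigma-s}\dirac_{y(\sigma)}\,d\sigma\Big)\qquad\text{for a.e. }s .
\end{equation}
Consider measures supported in a fixed compact interval, with the Wasserstein distance of order one. The optimizers that define $\mathcal Y$ are unique and nondegenerate, and the integrands are smooth. So $\mathcal Y$ is locally Lipschitz by the implicit function theorem. The distance between the measures in \eqref{e:fix} built from two functions $y,\tilde y$ is at most $\int_0^s|y-\tilde y|$. Picard iteration gives a continuous local solution, and Gronwall's inequality gives uniqueness.

The solution is bounded on bounded intervals by \eqref{e:close} and Lemma~\ref{l:M}. In the second case it also stays in $\{\rho\le2\kappa^2+1\}$. It therefore extends to $[0,\infty)$. Decreasing $b_0$ if necessary, we arrive at the following theorem.

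\begin{thm}\label{t:exist}
For each $k>1$ there is $b_0(k)\in(0,2/(8k+1)]$ with the following property. Suppose that $\alpha=1$ and $\beta>0$, or that $\alpha\in[\frac12,1]$ and $0<\beta\le b_0(k)\gamma$. Then for every $T$ there is an equilibrium bond strategy, and it is unique up to null sets among pure and randomized strategies. It is pure and continuous, and it is the restriction of a single equilibrium for all horizons.
\end{thm}

\subsection{Ambiguous intensity: the long-horizon holding and value}\label{s:limit}

Fix an equilibrium for all horizons, and assume
\begin{equation}\label{e:H}
\alpha=1\qquad\text{or}\qquad b\le\frac{2\alpha}{4k+\alpha}.
\end{equation}
This condition holds in both cases of Theorem~\ref{t:exist}. Let $\tilde\mu_s$ be the law of $\xi-m$ under $\mu_s$, and put
\[
\bz=(R_+-m,\;R_--m,\;n-m),\qquad d_*=\frac\kappa\alpha,\qquad\bz_*=\big(d_*+\tfrac12d_*^2,\;d_*,\;d_*\big).
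\]
The bounded vector $\bz$ determines $p(m+\cdot)$ and $q(m+\cdot)$. It determines $\Phi(m+\cdot)$ up to an additive constant. We shall prove that $\tilde\mu_s\to\dirac_{d_*}$. Condition \eqref{e:H} enters only through the next lemma.

\begin{lem}\label{l:two}
Assume \eqref{e:H}, and define $p,q,\Phi$ from arbitrary real numbers $a,m,n,R_\pm$. Then $\Phi$ has no pair of global minimizers $\xi_1<\xi_2$ with $\xi_1\le n\le\xi_2$ and $p(\xi_1)+p(\xi_2)>1$.
\end{lem}

\begin{proof}
For $\alpha=1$, the function $\Phi$ is strictly convex. Otherwise $b<2$. Suppose that such a pair exists. The function
\[
\Phi'+b\Phi=\alpha p\,(2+\xi-m)+\ha q\,(\xi-n)-bk\xi+\text{const}
\]
takes the same value at $\xi_1$ and $\xi_2$. Put $l=\xi_2-\xi_1$, $v=1+\frac12(\xi_1+\xi_2)-m$ and $p_i=p(\xi_i)$, so that $p_2=p_1e^{blv}$. The increment of $p\,(2+\xi-m)$ from $\xi_1$ to $\xi_2$ is
\[
\tfrac12(p_1+p_2)l+(p_2-p_1)(1+v).
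\]
The second term is nonnegative unless $-1<v<0$. In that case it is at least $-p_1bl|v|(1-|v|)\ge-p_1bl/4$. The increment therefore exceeds $(2-b)l/4$. The increment of $q\,(\xi-n)$ is nonnegative, because $\xi_1\le n\le\xi_2$. Hence $0>l\,[\alpha(2-b)/4-bk]$, which contradicts \eqref{e:H}.
\end{proof}

\emph{Step 1: the worst-case variance.}
By Lemma~\ref{l:M}, estimate \eqref{e:weight} remains true with $S$ in place of $M$ and a constant $C_2$ in place of $C_1$. Define $s_1$ by $S(s_1)=2C_2$. For $s\ge s_1$, split
\[
\mu_s=\mu_s^0+\mu_s^1,\qquad\mu_s^0=e^{s_1-s}\mu_{s_1},\qquad\mu_s^1=\int_{s_1}^se^{\sigma-s}\nu_\sigma\,d\sigma .
\]
By \eqref{e:kernel} and \eqref{e:int},
\begin{equation}\label{e:UI}
\int\big(1+(\xi-m)^2\big)p\,d\mu_s^1\le C .
\end{equation}
Let $N=\int p\,d\mu_s^0$. The support of $\mu_s^0$ is a fixed compact set, $m\to\infty$, and $p\mu_s$ has mean $m$. Hence $N(m+O(1))=\int(\xi-m)p\,d\mu_s^1=O(1)$ and $V=N(m+O(1))^2+O(1)$. It follows that
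\begin{equation}\label{e:V}
\frac Vm=mN+O(1/m)=\int(\xi-m)p\,d\mu_s^1+O(1/m).
\end{equation}

\emph{Step 2: limit points.}
The measures $\tilde\mu_s$ have bounded second moments by \eqref{e:J1}. So every sequence of times tending to infinity, with any choice of minimizers $n$, has a subsequence along which $\bz$ converges and $\tilde\mu_s$ converges weakly to some $\tilde\mu$. Write $p,q,n,\Phi$ for the limiting objects, in coordinates where $m=0$.

The mass of $\mu_s^0$ tends to zero. By \eqref{e:UI}, the functions $p$ and $(\xi-m)p$ are uniformly integrable under $\mu_s^1$. The functions $(\xi-n)^jq$ for $j=0,1,2$ are uniformly bounded. Using \eqref{e:V}, we get along the subsequence
\begin{equation}\label{e:lim}
\int p\,d\tilde\mu=\int q\,d\tilde\mu=1,\quad\int\xi q\,d\tilde\mu=n,\quad\frac Vm\to\int\xi p\,d\tilde\mu,\quad W\to\int(\xi-n)^2q\,d\tilde\mu .
\end{equation}

Let $\omega(s)=\int|\xi-d_*|\,d\tilde\mu_s$. If $s\to\infty$ along a sequence with $\omega(s)\to0$, then \eqref{e:lim} shows that
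\begin{equation}\label{e:near}
\bz\to\bz_*,\qquad W\to0,\qquad V/m\to d_* .
\end{equation}
Moreover, $n$ is eventually unique and nondegenerate along this sequence. Indeed, all minimizers satisfy $n-m\to d_*$. The second derivative \eqref{e:nn} for $\tilde\mu_s$ converges locally uniformly to the one for $\dirac_{d_*}$, which is negative near $d_*$.

\emph{Step 3: the flow comes close to $\dirac_{d_*}$.}
By \eqref{e:M} and Lemma~\ref{l:M}, $\int_0^sg=\kappa M(s)=o(s)$. Hence there are times $s^{(j)}\to\infty$ with $g\to0$. Pass to a subsequence as in Step 2. Since $g=\int(\Phi-\min\Phi)\,d\mu_s$, the limit $\tilde\mu$ is carried by the compact set of global minimizers of the limiting $\Phi$.

Let $\xi_1\le\xi_2$ be the extreme points of the support of $\tilde\mu$. By \eqref{e:lim} and the convexity of $p$, we have $\xi_1\le n\le\xi_2$ and $\max\{p(\xi_1),p(\xi_2)\}\ge1$. Lemma~\ref{l:two} forces $\xi_1=\xi_2=:d$. Then $p(d)=q(d)=1$ and $n=d$. The equation $\Phi'(d)=0$ becomes $\alpha(1+d)+\ha=k$, so $d=d_*$. Thus $\omega(s^{(j)})\to0$.

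We have also shown that $d_*$ is a global minimizer of $\Phi(m+\cdot)$ when $\bz=\bz_*$. It is the only one, by Lemma~\ref{l:two} applied to $d_*$ and any other minimizer. With $\chi=1+d_*$, the second derivative there is
\[
\Gamma=1+b(\alpha\chi^2-\ha)\ge1 .
\]
So for $\bz$ near $\bz_*$, the function $\Phi$ has a unique global minimizer $m+Y(\bz)$, where $Y$ is smooth and $Y(\bz_*)=d_*$.

\emph{Step 4: the flow stays close.}
Let $\Omega=\{s>s_2:\omega(s)<\omega_0\}$, with $s_2$ large and $\omega_0$ small. By Step 2, on $\Omega$ the minimizer $n$ is unique and nondegenerate, $V\ge d_*m/2$, and $|\bz-\bz_*|+W$ is as small as we wish. After a change on a null set, the equilibrium is pure on $\Omega$, with $y=m+Y(\bz)$.

Differentiating $\int(\xi-m)e^{b\ell_m}d\mu_s=0$ and $\int(\xi-n)e^{-b\ell_n}d\mu_s=0$ gives
\begin{equation}\label{e:mdot}
\dot m=\frac{p(y)(y-m)}{1+bV},\qquad\dot n=\frac{q(y)(y-n)}{1-bW}.
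\end{equation}
In particular, $|\dot m|\le Cs^{-1/2}$ on $\Omega$. By \eqref{e:dyn} and \eqref{e:mdot},
\[
\dot\bz=f(\bz,W)-\dot m\mathbf 1,\qquad f=\Big(\frac{p(y)-1}b,\ \frac{1-q(y)}b,\ \frac{q(y)(y-n)}{1-bW}\Big),\qquad\mathbf 1=(1,1,1).
\]
The map $f$ is smooth and $f(\bz_*,W)=0$. Differentiating $\Phi'(y)=0$ gives the row vector $\nabla Y(\bz_*)=\Gamma^{-1}(\alpha b\chi,\,-\ha b,\,\ha)$. The Jacobian of $f$ in $\bz$ at $(\bz_*,0)$ is
\[
A=(\chi,1,1)^{\top}\,\nabla Y(\bz_*)-\mathrm{Id}.
\]
Its eigenvalues are $-1$, $-1$ and $\Gamma^{-1}(\alpha b\chi^2-\ha b+\ha)-1=-\alpha/\Gamma$, all negative. Thus
\begin{equation}\label{e:lin}
\dot\bz=(A+E)(\bz-\bz_*)-\dot m\mathbf 1,\qquad|E|\le C(|\bz-\bz_*|+W).
\end{equation}
Take a quadratic Lyapunov norm $\|\cdot\|$ for $A$. For a suitable choice of $s_2$ and $\omega_0$, there is $c>0$ such that almost everywhere on $\Omega$
\begin{equation}\label{e:stab}
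\frac d{ds}\|\bz-\bz_*\|\le-c\|\bz-\bz_*\|+Cs^{-1/2},\qquad\dot\omega\le-\omega+C\|\bz-\bz_*\|+Cs^{-1/2}.
\end{equation}
The second inequality holds because \eqref{e:mu} gives $\dot\omega\le|Y(\bz)-d_*|-\omega+|\dot m|$.

Start at $s^{(j)}$. As long as $s$ remains in $\Omega$, the inequalities \eqref{e:stab} give
\[
\omega(s)\le\omega(s^{(j)})+C\|\bz(s^{(j)})-\bz_*\|+C(s^{(j)})^{-1/2}.
\]
For large $j$ this is less than $\omega_0/2$, so $s$ never leaves $\Omega$. Then \eqref{e:stab} gives $\omega\to0$, and \eqref{e:near} holds as $s\to\infty$.

\emph{Step 5: rates.}
By \eqref{e:near}, \eqref{e:mdot} and Lemma~\ref{l:M},
\[
\dot m\sim\frac1{bm}\sim(2bs)^{-1/2}.
\]
By \eqref{e:lin}, the vector $\mathbf v=\sqrt s\,(\bz-\bz_*)$ solves
\[
\dot{\mathbf v}=(A+o(1))\mathbf v-(2b)^{-1/2}\mathbf 1+o(1).
\]
The same Lyapunov norm shows that $\mathbf v\to(2b)^{-1/2}A^{-1}\mathbf 1$. Hence $\sqrt s\,\dot\bz\to0$ by \eqref{e:lin}, and $\dot y=\dot m+\nabla Y\,\dot\bz\sim(2bs)^{-1/2}$. Since $\dot u=\dot y-ku$, we obtain
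\[
u(s)\sim\frac1{k\sqrt{2bs}} .
\]
Finally, $w=m+Y(\bz)-u$, so that
\[
\gamma G=Y(\bz)-u-\alpha(R_+-m)-\ha(R_--m)\longrightarrow-\frac\alpha2d_*^2=-\frac{\kappa^2}{2\alpha}.
\]
Also, \eqref{e:V} gives $N\sim d_*/S(s)$. By Theorem~\ref{t:ver}, $N$ is the worst-case probability that the bond survives until $T-s_1/\hp$. In the original variables, these results read as follows.

\begin{thm}\label{t:limit}
Let $\beta>0$, and assume that $\alpha=1$ or $\beta\le2\alpha\gamma/(4k+\alpha)$. Every equilibrium for all horizons is, after a change on a null set, pure for large $T-t$. As $T-t\to\infty$, the following hold.
\begin{enumerate}
\item[(1)] The bond holding satisfies
\[
e^{r(T-t)}\pp(t)\sim\frac1\delta\sqrt{\frac{\hp}{2\beta\gamma(T-t)}} .
\]
\item[(2)] The value of the bond satisfies
\[
J(t,x,0)-J(t,x,1)\longrightarrow-\frac{(k-1)^2}{2\alpha\gamma}.
\]
\item[(3)] There is a constant $t_1$ such that, given $\tau>t$, the worst-case probability of $\{\tau>T-t_1\}$ is asymptotic to
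\[
\frac{k-1}{\alpha}\sqrt{\frac{\beta}{2\gamma\hp(T-t)}} .
\]
\end{enumerate}
In particular, these conclusions hold for the unique equilibrium of Theorem~\ref{t:exist}.
\end{thm}

\section{Numerical analysis}

This section evaluates the formulas of Theorems~\ref{t:known} and~\ref{t:limit}. Whenever $\beta>0$, the parameters are assumed to satisfy the hypotheses of Theorem~\ref{t:exist}.

\subsection{Analysis of the value of the bond}

Table~\ref{tab} lists the break-even horizon $s^*$ for known intensity, and the limit of $\gamma G$ as $T\to\infty$.

\begin{table}[h]
\centering
\begin{tabular}{ccrrr}
\toprule
&&\multicolumn{3}{c}{limit of $\gamma G$}\\
\cmidrule(l){3-5}
$k$&$s^*$ for $\beta=0$&$\beta=0$&$\beta>0$, $\alpha=1$&small $\beta>0$, $\alpha=0.8$\\
\midrule
1.5&none&$0.042$&$-0.125$&$-0.156$\\
2&none&$0.000$&$-0.500$&$-0.625$\\
3&1.005&$-0.667$&$-2.000$&$-2.500$\\
4&0.609&$-2.250$&$-4.500$&$-5.625$\\
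10&0.184&$-32.400$&$-40.500$&$-50.625$\\
\bottomrule
\end{tabular}
\caption{Break-even horizon, in units of $1/\hp$, and long-horizon value of the bond.}\label{tab}
\end{table}

Under ambiguity the limiting loss grows with the premium $k$. It does not shrink as $\beta$ decreases. It is twice as large at $\alpha=\frac12$ as at $\alpha=1$.

The relevant time scale is the mean default time $1/\hp$. The parameters of Zhang and He (2021) are $\gamma=0.5$, $\delta=0.01$, $\zeta=0.5$ and $\hp=0.002$, so $k=10$. At their horizon $T=10$, formula \eqref{e:known} gives $G(0)\approx1.33$. The sign changes only near $T=92$. For a riskier bond with $\hp=0.02$ and $k=4$, it changes near $T=30$. Theorems~\ref{t:sqrt} and~\ref{t:limit} describe large values of $\hp T$ and should not be read as approximations for short horizons.

\subsection{Analysis of the bond holding}

With known intensity, the compounded holding $e^{rT}\pp(0)$ tends to $\gamma^{-1}(1/\zeta-\hp/\delta)$. This limit increases with the spread and decreases with the loss rate and the default intensity.

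With ambiguous intensity, the leading term in Theorem~\ref{t:limit}(1) decreases with the spread and increases with the default intensity. It does not depend on the loss rate or on $\alpha$. Theorem~\ref{t:sqrt} explains the reversal. The entropy cost of making survival likely is of order $\hp T$, while the variance that this creates is of order $I(0)^2$. In equilibrium the two balance. This fixes the spread income, so a higher spread is matched by a smaller holding.

\section{Conclusion}

We have compared the pre-default and post-default values of a time-consistent $\alpha$-robust mean-variance insurer, within the class of deterministic strategies and distortions. With known intensity, the bond is beneficial at all horizons exactly when the default risk premium is at most two. With ambiguous intensity, the spread income of every equilibrium grows like the square root of the horizon. When $\alpha=1$ or the ambiguity level is small, the equilibrium is unique. In these cases, at long horizons, the insurer would gain from a commitment never to trade the bond.

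We have not determined the long-horizon value when $\alpha<1$ and condition \eqref{e:H} fails. Theorem~\ref{t:sqrt} shows only that it is bounded. It would also be of interest to find the corresponding law for a portfolio of several defaultable bonds.

\begin{thebibliography}{99}\small
\bibitem{au} Au, A. (2026). Path-space robust Bayesian portfolio selection. arXiv:2606.24212.
\bibitem{bc} Basak, S., Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies} 23, 2970--3016.
\bibitem{bwy} Bensoussan, A., Wong, K.C., Yam, S.C.P. (2019). A paradox in time-consistency in the mean-variance problem? \emph{Finance and Stochastics} 23, 173--207.
\bibitem{bj} Bielecki, T.R., Jang, I. (2006). Portfolio optimization with a defaultable security. \emph{Asia-Pacific Financial Markets} 13, 113--127.
\bibitem{bkm} Bj\"ork, T., Khapko, M., Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance and Stochastics} 21, 331--360.
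\bibitem{boc} Bo, L., Capponi, A. (2017). Robust optimization of credit portfolios. \emph{Mathematics of Operations Research} 42, 30--56.
\bibitem{dan} Danskin, J.M. (1967). \emph{The Theory of Max-Min}. Springer.
\bibitem{de} Dupuis, P., Ellis, R.S. (1997). \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley.
\bibitem{fw} Frank, M., Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly} 3, 95--110.
\bibitem{gmm} Ghirardato, P., Maccheroni, F., Marinacci, M. (2004). Differentiating ambiguity and ambiguity attitude. \emph{Journal of Economic Theory} 118, 133--173.
\bibitem{llx} Li, B., Li, D., Xiong, D. (2016). Alpha-robust mean-variance reinsurance-investment strategy. \emph{Journal of Economic Dynamics and Control} 70, 101--123.
\bibitem{lxy} Liang, Z., Xia, J., Yuan, F. (2023). Dynamic portfolio selection for nonlinear law-dependent preferences. arXiv:2311.06745.
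\bibitem{pun} Pun, C.S. (2018). Robust time-inconsistent stochastic control problems. \emph{Automatica} 94, 249--257.
\bibitem{str} Strotz, R.H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23, 165--180.
\bibitem{wzjq} Wang, N., Zhang, N., Jin, Z., Qian, L. (2019). Robust non-zero-sum investment and reinsurance game with default risk. \emph{Insurance: Mathematics and Economics} 84, 115--132.
\bibitem{zh} Zhang, M., He, Y. (2021). Alpha-robust investment-reinsurance strategy for a mean-variance insurer under a defaultable market. arXiv:2112.04147.
\bibitem{zsz} Zhao, H., Shen, Y., Zeng, Y. (2016). Time-consistent investment-reinsurance strategy for mean-variance insurers with a defaultable security. \emph{Journal of Mathematical Analysis and Applications} 437, 1036--1057.
\bibitem{zszz} Zhao, H., Shen, Y., Zeng, Y., Zhang, W. (2019). Robust equilibrium excess-of-loss reinsurance and CDS investment strategies for a mean-variance insurer with ambiguity aversion. \emph{Insurance: Mathematics and Economics} 88, 159--180.
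\end{thebibliography}

\end{document}
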